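# The far field of Matérn kriging and the exact rate of the screening effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fast approximations to kriging assume that distant observations are screened by nearby ones. We determine what remains after screening for a Matérn covariance of smoothness $\nu$ in $d$ dimensions, at irregular sites that leave no large gaps, with any nugget including zero. If $\nu+d/2$ is an integer, the weights decay exponentially on the scale of the bandwidth. Otherwise they follow a power law: at distances between the bandwidth and the range, the leading term is the product of two local factors and an explicit kernel. This gives the excess variance of a moving window with its exact constant.

For non-integer $\nu+d/2$, quasi-uniform sites and no nugget, there are three further consequences. The $m$ nearest sites incur an excess variance of order $m^{-2-2\nu/d}$. The best choice of $m$ sites incurs order $m^{-3-4\nu/d}$, which an explicit graded neighborhood attains. These orders are exact on a fixed proportion of interior points, for large $m$ up to a power of the sample size. Finally, no precision matrix with polylogarithmically many entries per row approximates such a field in Kullback–Leibler divergence.

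*Keywords:* Equivalent kernel; Kriging neighborhood; Matérn covariance; Screening effect

## 1. Introduction

A kriging predictor uses every observation, and many methods for large datasets work by discarding or simplifying the weights of the distant ones. Moving windows do so directly. The approximation of Vecchia (1988) and Markov random field models (Lindgren et al., 2011) do so through a sparse precision matrix. Equivalent kriging (Kleiber and Nychka, 2015) replaces the weights by a kernel. It requires a nugget, and its error bound assumes that the kernel has an exponential envelope. Behind all these methods lie two questions: how much weight do distant observations receive, and what does it cost to ignore them?

The answers are known in part. Stein (2002, 2011) gave conditions under which nearby observations are asymptotically almost sufficient. Exponential decay has been proved when the precision is a differential operator, by Nychka (1995) for smoothing splines, Hangelbroek et al. (2010) for interpolation, and Schäfer et al. (2021a,b) for Cholesky factors. For the Matérn class this means that $\nu+d/2$ is an integer, which excludes the exponential covariance in the plane. Schäfer et al. (2021b) report good numerical behavior for other orders too. On an infinite lattice, however, Fourier analysis shows that radial basis interpolation of non-integer order has algebraic tails (Buhmann, 1990). There is also empirical evidence that some distant sites belong in a neighborhood (Stein et al., 2004; Gramacy and Apley, 2015). We are not aware of an exact decay law at irregular sites, or of an optimal rate for neighborhood selection.

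We obtain both for simple kriging under a Matérn covariance, assuming that the sites have no large gaps. The main result, Theorem 2, says that the weight of a distant site $s_i$ in the prediction at $x$ is

$$w_i(x)\approx-A_i\,\ell(x)\,Q(x-s_i).$$

Here $Q$ is the inverse Fourier transform of the reciprocal spectral density, while $A_i$ and $\ell(x)$ reflect the arrangement of sites near $s_i$ and near $x$. The far field thus has an equivalent kernel even when there is no nugget. Theorem 4 gives the exact cost of a moving window that is large relative to the bandwidth and small relative to the range. Theorem 5 shows that, for non-integer $\nu+d/2$ and at points where $\ell$ is not small, nearest neighbors are suboptimal in rate, and it identifies the optimal rate. The theorems are stated for designs that fill $\mathbb R^d$ and are then transferred to the interior of a bounded domain.

The proofs borrow several ideas. We use the complex shift of Combes and Thomas (1973), and the principle that inversion preserves polynomial off-diagonal decay (Jaffard, 1990). The product form of the tail is an instance of the single large jump principle (Chover et al., 1973), which is familiar for translation invariant long-range spin systems (Aoun, 2021). The function $\ell$ is an analogue of the landscape function of Filoche and Mayboroda (2012).

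### 1.1. Kriging

Let $Z$ be a mean zero process on $\mathbb R^d$ with Matérn covariance $k$, normalized so that its Fourier transform is

$$S(\omega)=(a^2+|\omega|^2)^{-\alpha},\qquad \alpha=\nu+d/2,\qquad a,\nu>0 .$$

We observe $Y(s_i)=Z(s_i)+\varepsilon_i$ on a locally finite set $X=\{s_i\}$, where $\varepsilon$ is white noise of variance $\tau^2\ge0$. The predictor $\hat Z(x)$ is the projection of $Z(x)$ on the closed span of the data. Write $k_X(x,y)$ for the covariance of the kriging errors and $v_X(x)=k_X(x,x)$ for the kriging variance.

Let $k_{-i}$ be the error covariance when $s_i$ is deleted. The coefficient of $Y(s_i)$ in $\hat Z(x)$ is

$$w_i(x)=k_{-i}(x,s_i)/\sigma_i^2,\qquad \sigma_i^2=\tau^2+k_{-i}(s_i,s_i)>0. \tag{1}$$

Kriging is also a variational problem. Put

$$\mathcal E(g)=(2\pi)^{-d}\int|\hat g|^2/S,\qquad D_X(g)=\tau^{-2}\sum_i g(s_i)^2,\qquad \mathcal E_X=\mathcal E+D_X .$$

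When $\tau=0$, take $D_X(g)=0$ if $g$ vanishes on $X$ and $D_X(g)=\infty$ otherwise. The same symbols with two arguments denote the bilinear forms. The map $\xi\mapsto\mathrm{Cov}(\xi,Z(\cdot))$ identifies the orthogonal complement of the data isometrically with $V_X=\{g\in H^\alpha(\mathbb R^d):\mathcal E_X(g)<\infty\}$. Hence $k_X$ is the reproducing kernel of $\mathcal E_X$. For $n$ sites and $\lambda=\tau^2/n>0$, the weight function of Kleiber and Nychka (2015) is $k_X/\lambda$.

Two exponents recur:

$$\beta=d+2\alpha=2\nu+2d,\qquad \gamma=d+4\alpha=4\nu+3d .$$

Positive constants $c$ and $C$ depend only on $d$ and $\nu$ unless we say otherwise. All proofs are in the Appendix.

## 2. Characterizing the far field

We begin with the envelope assumption. The equivalent kernel of a stationary covariance has Fourier transform $\hat G_\lambda=S/(S+\lambda)$. The envelope condition requires, for fixed $b,\theta>0$ and all small $\lambda$, that

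$$|G_\lambda(z)|\le K_\lambda\exp(-b|z|/\lambda^{\theta}). \tag{2}$$

**Proposition 1.** *Let $S$ be any nonzero integrable spectral density. If (2) holds with $K_\lambda$ bounded by a power of $1/\lambda$, then $1/S$ agrees almost everywhere with a polynomial. If $S$ is Matérn and (2) holds with any $K_\lambda$, then $\alpha$ is an integer.*

A polynomial $1/S$ is the classical spectral condition for a Markov field (Rozanov, 1982). Kleiber and Nychka (2015) list the Matérn class among the models with an exponential envelope. For the translation invariant kernel, this can be correct only for integer $\alpha$.

The envelope is replaced by the inverse Fourier transform of $1/S$. Away from the origin this distribution is the function

$$Q(z)=\frac{4^\alpha\,\Gamma(p)}{\pi^{d/2}\,\Gamma(-\alpha)}\;\frac{M_p(a|z|)}{|z|^{\beta}},\qquad p=\beta/2,\qquad M_p(t)=\frac{2^{1-p}}{\Gamma(p)}t^p\mathrm K_p(t). \tag{3}$$

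This follows by analytic continuation of the formula for $k$ in $\alpha$. The function $Q$ vanishes when $\alpha$ is an integer and has constant sign otherwise. Since $0<M_p\le1$ and $(t^{-p}\mathrm K_p)'=-t^{-p}\mathrm K_{p+1}$, we have, uniformly in $a$,

$$|Q(z)|\le C|z|^{-\beta},\qquad|\nabla Q(z)|\le C|z|^{-\beta-1}. \tag{4}$$

**Density assumption.** Partition $\mathbb R^d$ into cubic cells of side $h$, where $ah\le1$, and put $N=\max(1,\tau^2h^{-2\nu})$. We call $X$ *$h$-dense* if every cell contains at least $N$ sites. We call it *$(h,M)$-regular* if, in addition, no cell contains more than $MN$ sites.

For quasi-uniform sites with $n$ per unit volume, one can take $h$ of order $\max\{n^{-1/d},(\tau^2/n)^{1/(2\alpha)}\}$. Thus $h$ is the larger of the spacing and the usual bandwidth. No separation of the sites and no limiting design density is assumed. Define

$$\ell(x)=\int k_X(x,y)\,dy,\qquad A_i=\int w_i(y)\,dy .$$

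**Theorem 2.** *Let $X$ be $h$-dense and $\tau\ge0$.*

*(a) For all $x,y$,*
$$|k_X(x,y)|\le Ch^{2\nu}(1+|x-y|/h)^{-\beta}.$$
*In particular $|\ell|\le Ch^{2\alpha}$. If $\alpha$ is an integer, the last factor can be replaced by $\exp(-c|x-y|/h)$.*

*(b) For $|x-y|\ge h$,*
$$\big|k_X(x,y)+\ell(x)\ell(y)Q(x-y)\big|\le Ch^{2\nu}\Big(\frac h{|x-y|}\Big)^{\beta+1}.$$

*(c) For $|x-s_i|\ge h$,*
$$\big|w_i(x)+A_i\,\ell(x)\,Q(x-s_i)\big|\le C\,\frac{h^{2\nu}}{\sigma_i^2}\Big(\frac h{|x-s_i|}\Big)^{\beta+1}.$$

*(d) For $\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $h\le r\le1/a$,*
$$\Big|\sum_iw_i(x)\,\phi\Big(\frac{s_i-x}r\Big)+\ell(x)\int Q(z)\phi(z/r)\,dz\Big|\le C_\phi\,(h/r)^{2\alpha+1}.$$

These expansions are informative at distances between $h$ and the range $1/a$, provided that $\ell$ is not small. The function $\ell$ can vanish, as it does at the sites when $\tau=0$, but it cannot be small everywhere.

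**Proposition 3.** *Let $X$ be $(h,M)$-regular. There are $c,L>0$, depending on $d,\nu,M$, such that in every cube made of at least $L^d$ cells, $\ell\ge ch^{2\alpha}$ on a proportion at least $c$ of the cube.*

Suppose $\alpha$ is not an integer and $x$ is such a point. Part (d) shows that, for $h\ll r\le1/a$, the sites at distances between $r$ and $2r$ carry total absolute weight at least $c(h/r)^{2\alpha}$. So the exact kriging weights have no exponential envelope either.

When the weights are absolutely summable, integrating $k_X(x,\cdot)=k(x-\cdot)-\sum_iw_i(x)k(s_i-\cdot)$ gives

$$a^{2\alpha}\ell(x)=1-\sum_iw_i(x). \tag{5}$$

The right side is the "weight of the mean", which Rivoirard (1987) proposed as a guide to choosing a kriging neighborhood. The next section shows that its square governs the cost of a moving window.

## 3. Local kriging

### 3.1. Moving windows

Let $B(x,r)$ be the open ball of radius $r$ about $x$, and set

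$$\kappa=\frac{4^\alpha\,\Gamma(d/2)}{\pi^{d/2}(\nu+d)\,\Gamma(-\alpha)^2}\prod_{0\le j<\nu/2}\Big(\frac{d+2j}{2\alpha-2j}\Big)^2 .$$

This constant is zero exactly when $\alpha$ is an integer.

**Theorem 4.** *Let $X$ be $h$-dense and $\tau\ge0$. For $r\ge Ch$,*

$$0\le v_{X\cap B(x,r)}(x)-v_X(x)\le Ch^{4\alpha}r^{-\beta}. \tag{6}$$

*As $r/h\to\infty$ and $ar\to0$, uniformly in $X$, $x$ and $\tau$,*

$$v_{X\cap B(x,r)}(x)-v_X(x)=\big\{\kappa\,\ell(x)^2+o(h^{4\alpha})\big\}\,r^{-\beta}. \tag{7}$$

The design and the nugget enter the leading term only through $\ell(x)$. For a regular design the window holds $m\asymp N(r/h)^d$ sites. If $\alpha$ is not an integer and $\ell(x)\asymp h^{2\alpha}$, the cost of using the $m$ nearest sites is therefore of order $h^{2\nu}(N/m)^{2+2\nu/d}$.

### 3.2. Optimal neighborhoods

A window discards the far field entirely. Because $Q$ is smooth, a thin sample of distant sites recovers most of it. Define

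$$\Delta_m(x)=\inf\{v_{X'}(x)-v_X(x):X'\subset X,\ |X'|\le m\}.$$

**Theorem 5.** *Let $\tau\ge0$.*

*(a) If $X$ is $(h,M)$-regular and $m\ge CN$, then*
$$\Delta_m(x)\le Ch^{2\nu}(N/m)^{3+4\nu/d},$$
*with $C$ depending also on $M$.*

*(b) If $X$ is $h$-dense, $\alpha$ is not an integer, $|\ell(x)|\ge\epsilon h^{2\alpha}$ and $N\le m\le cN(ah)^{-d}$, then*
$$\Delta_m(x)\ge ch^{2\nu}(N/m)^{3+4\nu/d},$$
*with $c$ depending also on $\epsilon$.*

The neighborhood that attains (a) is explicit. Take $r\asymp h(m/N)^{1/d}$ and keep every site within distance $r$. At a larger distance $t$, keep about $N$ sites per cube of side $h(t/r)^2$. Stop at a distance of order $h(r/h)^{\gamma/\beta}$.

### 3.3. Bounded domains

A finite design that is dense in a domain can be completed by adding sites outside the domain. The completion has little effect in the interior.

**Corollary 6.** *Let $X$ be $h$-dense, let $\mathcal D$ be open, and let $X\cap\mathcal D\subset X_0\subset X$. Write $R(x)=\mathrm{dist}(x,\mathcal D^c)$, and compute $\ell$ from $X$. If $R(x),R(y)\ge Ch$, then*

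$$|k_{X_0}(x,y)-k_X(x,y)|\le Ch^{4\alpha}\{R(x)R(y)\}^{-\beta/2}.$$

*With $y=s_i$, the same bound holds for the change in $\sigma_i^2w_i(x)$. Formula (7) holds for $X_0$ if also $r/R(x)\to0$. Theorem 5 holds for $X_0$ if also $(m/N)^{\gamma/\beta}\le c\{R(x)/h\}^d$, where $c$ may depend on $M$ and $\epsilon$.*

### 3.4. Sparse precision matrices

**Corollary 7.** *Let $\tau=0$ and let $\alpha$ not be an integer. Suppose that $1/h$ is an integer, and that $n$ sites in $[0,1)^d$ meet every cell of that cube and are at least $h/M$ apart. Let $\Sigma$ be their covariance matrix. If $\Theta$ is positive definite with at most $mn$ nonzero entries, $1\le m\le\sqrt n$, and $n$ is large, then*

$$\|\Sigma^{1/2}\Theta\Sigma^{1/2}-I\|_F^2\ge c\,n\,m^{-3-4\nu/d},$$

*where $c$ depends on $d,\nu,a,M$.*

The Kullback–Leibler divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Theta^{-1})$ is at least a constant times the smaller of one and this squared norm. It can therefore tend to zero only if $m/n^{d/\gamma}\to\infty$.

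A Vecchia approximation with conditioning sets of size $m'$ has at most $n(m'+1)^2$ nonzero precision entries. Whatever the ordering and the choice of sets, it needs $m'/n^{d/(2\gamma)}\to\infty$. The polylogarithmic conditioning sets that Schäfer et al. (2021a) obtain for differential operators thus have no counterpart for non-integer $\alpha$.

## 4. Illustrations

### 4.1. Regularly spaced locations

Let $X=\delta\mathbb Z^d$, $\lambda=\tau^2\delta^d$ and $S_j=S(2\pi j/\delta)$. Summing the kriging equations over the lattice, and using Poisson summation and (5), gives

$$\ell(x)=\frac{\lambda+\sum_{j\ne0}S_j\{1-\cos(2\pi j\cdot x/\delta)\}}{1+a^{2\alpha}(\lambda+\sum_{j\ne0}S_j)}.$$

For a fixed nugget and small $\delta$, this is asymptotically the smoothing parameter $\lambda$ of equivalent kriging. Without a nugget, the aliasing term takes over the role of $\lambda$. It is positive at every point off the lattice.

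### 4.2. The exponential covariance in the plane

Here $k(z)=e^{-a|z|}/(2\pi a)$ and $\alpha=3/2$, so that

$$Q(z)=\frac{3\,(3+3a|z|+a^2|z|^2)\,e^{-a|z|}}{2\pi|z|^5},\qquad\kappa=\frac4{5\pi^2}.$$

The leading term of a distant weight is negative wherever $A_i$ and $\ell$ are positive. Nearest neighbors lose order $m^{-5/2}$, and graded neighborhoods lose order $m^{-4}$. A sparse precision matrix needs more than order $n^{1/4}$ entries per row.

At the center of a square of a fine lattice with no nugget, $\ell\approx0.047\,\delta^3$. The leading term in (7) is then about $1.8\times10^{-4}\,\delta\,(\delta/r)^5$. This small constant may explain why the power law is hard to see numerically.

## 5. Discussion

For Matérn kriging at dense sites, the weight that survives screening is described by the kernel $Q$, with or without a nugget. The design enters through two local factors. This description gives the cost of a moving window and the best rate attainable by any neighborhood.

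Our lower bounds concern subsets of sites and sparse precision matrices of the observations. They do not apply to methods that use averages of distant data or sums of latent Markov fields (Bolin and Kirchner, 2020). Nor do they prevent a Vecchia approximation from being a good preconditioner (Geoga and O'Neil, 2026). We have not treated points near the boundary, designs with large gaps, or the optimal constant in Theorem 5.

## Appendix

**Proof of Proposition 1.** The smooth function $f_\lambda=(1-\hat G_\lambda)/\lambda$ equals $1/(S+\lambda)$ almost everywhere. Its derivatives of order $j\ge1$ are bounded by

$$\lambda^{-1}\int|z|^j|G_\lambda(z)|\,dz\le C_jK_\lambda\lambda^{\theta(j+d)-1},$$

with $C_j$ independent of $\lambda$. For a fixed large $j$ this tends to zero. Hence $f_\lambda-P_\lambda\to0$ locally uniformly, where $P_\lambda$ is the Taylor polynomial of degree $j-1$. Along a sequence $\lambda\to0$ we have $f_\lambda\to1/S$ almost everywhere, and the limit is finite on a set of positive measure. Such a set contains a finite unisolvent set, so $P_\lambda$ converges to a polynomial, which must equal $1/S$.

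In the Matérn case, (2) makes $z\mapsto\hat G_\lambda(z,0,\dots,0)$ holomorphic on a strip containing $ia$ when $\lambda$ is small. Then $(a^2+z^2)^\alpha=(1-\hat G_\lambda)/(\lambda\hat G_\lambda)$ continues meromorphically to that strip. This forces $\alpha$ to be an integer. □

Replacing $Z(x)$ by $h^{-\nu}Z(hx)$ changes $(a,\tau^2)$ to $(ah,\tau^2h^{-2\nu})$. We therefore take $h=1$ from now on, so that $N=\max(1,\tau^2)$. If one site is deleted from an $h$-dense design, the result is $2h$-dense, apart from the restriction on $a$. To cover this case, we note that the proofs of Theorem 2(a,b) and of (6) need only $a\le2$.

Write $\langle z\rangle=1+|z|$, $B_r=B(0,r)$, $\mu=\lfloor\alpha\rfloor$, $q=1/S$ and $\mathcal L=(a^2-\Delta)^\alpha$. Let $\mathcal E^0$ and $Q_0$ denote $\mathcal E$ and $Q$ with $a=0$, so that $\mathcal E^0\le\mathcal E$. Fix a smooth radial $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$.

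For $\phi\in C_c^\infty$, let $\xi$ be the element of the span of $Z$ with $\mathrm{Cov}(\xi,Z(\cdot))=\phi$. Computing $\mathrm{Cov}(\xi,\hat Z(x))$ in two ways gives

$$\sum_iw_i(x)\phi(s_i)=\phi(x)-\int k_X(x,y)\,\mathcal L\phi(y)\,dy. \tag{8}$$

Our first lemma is a sampling inequality of a standard kind (cf. Narcowich et al., 2005). Let $|\phi|_{\alpha,T}$ be the Sobolev–Slobodeckij seminorm on a cube $T$. For cubes with bounded overlap, $\sum_T|\phi|_{\alpha,T}^2\le C\mathcal E^0(\phi)$. If $T$ has side $\delta$, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding provide a polynomial $P$ of degree at most $\mu$ with

$$\sup_T|\phi-P|\le C\delta^\nu|\phi|_{\alpha,T}. \tag{9}$$

**Lemma 8.** *(a) There is an integer $L_0$ with the following property. Let $T$ have side $\delta\ge1$, and suppose that each of its $L_0^d$ equal subcubes contains at least $N$ sites of $X'$. Then, for $\phi\in V_{X'}$,*
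$$\sup_T\phi^2\le C\delta^{2\nu}\{|\phi|_{\alpha,T}^2+D_{X'\cap T}(\phi)\}.$$

*(b) If $\phi\in H^\alpha$ and $\mathcal E^0(\phi)\le1$, then for $|y|\ge\rho$,*
$$|\phi(y)|\le C(|y|/\rho)^\mu\big(|y|^\nu+\sup\nolimits_{B_\rho}|\phi|\big).$$
*In particular, $\sup_{B_\rho}|\phi|=O(\rho^\nu)$ implies $\int_{|y|>\rho}|y|^{-\beta}|\phi|=O(\rho^{-\beta/2})$.*

**Proof.** (a) Each subcube contains a site at which $\phi^2\le\tau^2D_{X'\cap T}(\phi)/N\le D_{X'\cap T}(\phi)$. For large $L_0$, Markov's polynomial inequality bounds $\sup_T|P|$ by twice the maximum of $|P|$ over these sites. Now apply (9).

(b) Apply (9) to the cube of side $2|y|$ centered at the origin, and use $|P(y)|\le C(|y|/\rho)^\mu\sup_{B_\rho}|P|$. The integral converges because $\mu+\nu<2\alpha$, and its order follows from $2\alpha-\nu=\beta/2$. □

Summing (a) over a tiling by cubes of side $L_0$ shows that, for $1$-dense $X$ and smooth $\zeta$,

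$$\|\phi\|_{H^\alpha}^2\le C\mathcal E_X(\phi),\qquad\mathcal E_X(\zeta\phi)\le C\|\zeta\|_{C^{\mu+1}}^2\,\mathcal E_X(\phi). \tag{10}$$

Next we cut off the long-range part of the precision. For $\rho\ge1$ put

$$F=\{1-\chi(\cdot/\rho)\}Q,\qquad\mathcal A(g,g')=\mathcal E_X(g,g')-\int(F*g)\,g' .$$

By (4), $\|F\|_{L^1}\le C\rho^{-2\alpha}$. So for large $\rho$, (10) gives $\frac12\mathcal E_X\le\mathcal A\le\frac32\mathcal E_X$. Let $U$ be the reproducing kernel of $\mathcal A$ on $V_X$.

**Lemma 9.** *There are $c,C$, independent of large $\rho$, such that $W(z)=\sum_{j=1}^d\cosh(cz_j/\rho)$ satisfies*
$$\mathcal E_X\big(W(\cdot-x)\,U(x,\cdot)\big)\le C\quad\text{for all }x.$$
*In particular $|U(x,y)|\le C\exp(-c'|x-y|/\rho)$, with $c'=c/\sqrt d$.*

**Proof.** The Fourier symbol of $\mathcal A-D_X$ is $q_\rho=q-\hat F$. It is entire, with

$$q_\rho(\omega-\xi)=(2\pi)^{-d}\int q(\omega-\theta/\rho)\,\hat\chi(\theta-\rho\xi)\,d\theta,\qquad\xi\in\mathbb C^d .$$

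The function $\hat\chi$ and its gradient decrease rapidly in horizontal strips, and $q(\omega-\theta/\rho)\le C\langle\omega\rangle^{2\alpha}\langle\theta\rangle^{2\alpha}$. Hence, for $\rho|\xi|\le1$,

$$|q_\rho(\omega-\xi)-q_\rho(\omega)|\le C\rho|\xi|\,\langle\omega\rangle^{2\alpha}.$$

Let $\mathcal A_\xi$ be the sesquilinear form on the complexification of $V_X$ obtained by replacing $q_\rho(\omega)$ with $q_\rho(\omega-\xi)$ and leaving $D_X$ unchanged. By (10), these forms are uniformly bounded and coercive for $|\xi|<2c/\rho$, if $c$ is small. The solution $g_\xi$ of $\mathcal A_\xi(g_\xi,g')=\overline{g'(x)}$ for all $g'$ is therefore holomorphic in $\xi$, and $\mathcal E_X(g_\xi)\le C$.

For real $\xi$, multiplication by $e^{i\xi\cdot(y-x)}$ preserves $D_X$ and shifts the symbol. Thus $g_\xi(y)=e^{i\xi\cdot(y-x)}U(x,y)$. For each $y$, this identity extends to complex $\xi$ by analyticity. Take $\xi=\pm ic\,e_j/\rho$ and add. The pointwise bound follows from (10) and Sobolev embedding. □

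**Proof of Theorem 2.** (a) Let $K$, $U$ and $F$ also denote the integral operators with kernels $k_X$, $U$ and $F(x-y)$. They are bounded on $L^2$, and the two reproducing properties give

$$K=U-KFU=U-UFK. \tag{11}$$

For large $\rho$, it follows that $K=\sum_{j\ge0}(-UF)^jU$.

Put $\varphi(z)=\rho^{-d}(1+|z|/\rho)^{-\beta}$. Since $\beta>d$, we have $\varphi*\varphi\le C\varphi$. Also $|U(x,y)|\le C\rho^d\varphi(x-y)$ by Lemma 9, and $|F|\le C\rho^{-2\alpha}\varphi$ by (4). All these constants are independent of $\rho$. The kernel of the $j$th term is thus at most

$$C\rho^d\,(C\rho^{-2\nu})^j\,\varphi(x-y).$$

Fix $\rho$, for the rest of the Appendix, so large that $C\rho^{-2\nu}\le1/2$. Summing over $j$ proves the bound. If $\alpha$ is an integer, then $F=0$ and $k_X=U$.

(b) By (a) we may assume that $R=|x-y|$ is large. Let $\Pi$ be multiplication by the indicator of $B(x,R/2)$. From (11), $U(I-FK)=(I-KF)U=K$. Expanding then verifies the commutator identity

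$$[\Pi,K]=(I-KF)[\Pi,U](I-FK)-K[\Pi,F]K .$$

The kernel of the left side at $(x,y)$ is $k_X(x,y)$. Each term on the right has the form $\iint J(z,z')\,dm_x(z)\,dm_y(z')$. Here $|m_x|\le C(\delta_x+\langle z-x\rangle^{-\beta}dz)$, and similarly for $m_y$. Moreover $|J|\le C\langle z-z'\rangle^{-\beta}$, and $J=0$ unless exactly one of $z,z'$ lies in $B(x,R/2)$.

Call $z$ near if $|z-x|<R/4$, and $z'$ near if $|z'-y|<R/4$. Off its near set, each measure has density $O(R^{-\beta})$ and total mass $O(R^{-2\alpha})$. There are three cases.

- If neither variable is near, the contribution is $O(R^{-\beta-2\alpha})$, because $J$ is integrable in each variable.
- If exactly one is near, $J\ne0$ forces $|z-z'|\ge R/4$. The integral of $|J|$ over that region is $O(R^{-2\alpha})$, so the contribution is again $O(R^{-\beta-2\alpha})$.
- If both are near, the term containing $U$ is exponentially small. In the other term, $F(z-z')=Q(x-y)+O\{R^{-\beta-1}(|z-x|+|z'-y|)\}$.

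Since $2\alpha>1$, the kernel $k_X$ has bounded first absolute moments. The third case therefore gives $-\ell(x)\ell(y)Q(x-y)+O(R^{-\beta-1})$, and the first two are of smaller order.

(c) Put $\psi=k_{-i}(\cdot,s_i)/\sigma_i$. Then $\psi(x)\psi(y)=k_{-i}(x,y)-k_X(x,y)$. If $y_*$ maximizes $|\psi|$, part (a) gives

$$\psi(y)^2\le|\psi(y_*)\psi(y)|\le C\langle y-y_*\rangle^{-\beta}.$$

As $\beta/2>d$, we get $\int|\psi|\le C$, that is, $A_i^2\le C/\sigma_i^2$.

Let $\ell_{-i}(x)=\int k_{-i}(x,y)\,dy$. Then $\ell_{-i}(s_i)=\sigma_i^2A_i$ and $\ell_{-i}(x)=\ell(x)+A_ik_{-i}(x,s_i)$. By (1) and part (b) applied to $k_{-i}$,

$$w_i(x)=-A_i\,\ell_{-i}(x)\,Q(x-s_i)+O(\sigma_i^{-2}|x-s_i|^{-\beta-1}).$$

Replacing $\ell_{-i}(x)$ by $\ell(x)$ costs $O(A_i^2|x-s_i|^{-2\beta})$, which is absorbed in the error.

(d) Take $x=0$ and $\phi_r=\phi(\cdot/r)$. For $ar\le1$, scaling gives $\|\nabla\mathcal L\phi_r\|_\infty\le C_\phi r^{-2\alpha-1}$. Also $\phi_r(0)=0$ and $\mathcal L\phi_r(0)=\int Q\phi_r$. Now use (8) and the first moment bound for $k_X$. □

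**Proof of Proposition 3.** Split each cell into $(\lceil M\rceil+1)^d$ equal subcubes. One of them contains fewer than $N$ sites. Place there a translate of a fixed smooth bump with values in $[0,1]$. This bump has $D_X\le1$, since either the subcube is empty or $N=\tau^2$.

Let $T$ be a cube of side $t$ made of cells, and let $g$ be the sum of the bumps in $T$. Then $\mathcal E_X(g)\le Ct^d$ and $\int g\ge ct^d$. By the Cauchy–Schwarz inequality in $V_X$,

$$\iint_{T\times T}k_X\ge\Big(\int g\Big)^2\Big/\mathcal E_X(g)\ge ct^d .$$

Theorem 2(a) gives $\iint_{T\times T^c}|k_X|\le Ct^{d-1}$. So for large $t$, the mean of $\ell$ over $T$ is at least $c/2$. The claim follows because $\ell\le C$. □

We turn to local kriging. Take $x=0$ and write $u=k_X(0,\cdot)$ and $\ell=\ell(0)$. For $X'\subset X$, the variance $v_{X'}(0)$ is the maximum of $2g(0)-\mathcal E_{X'}(g)$ over $V_{X'}$. Substituting $g=u+\phi$ gives

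$$v_{X'}(0)-v_X(0)=D_{X\setminus X'}(u)+\sup_{\mathcal E_{X'}(\phi)\le1}\Lambda(\phi)^2,\qquad\Lambda(\phi)=\phi(0)-\mathcal E_{X'}(u,\phi). \tag{12}$$

Put $\zeta=1-\chi(3\,\cdot/r)$ and $I(\phi)=\int_{|y|>r/3}|y|^{-\beta}|\phi(y)|\,dy$.

**Lemma 10.** *Let $X\cap B_r\subset X'\subset X$ with $r\ge C$. Then $D_{X\setminus X'}(u)\le Cr^{-\gamma}$. If $\mathcal E_{X'}(\phi)\le1$, then $\sup_{B_{r-C}}|\phi|\le C$ and*

$$\Big|\Lambda(\phi)+\ell\int\zeta Q\phi\Big|\le C\{r^{-1}I(\phi)+r^{-\gamma/2}\}.$$

**Proof.** Let $\zeta_1=1-\chi(8\,\cdot/r)$. We first show that

$$\mathcal E_X(\zeta_1u)\le Cr^{-\gamma}. \tag{13}$$

By (11), $u=U(0,\cdot)-\int f(z)U(z,\cdot)\,dz$, where $f=F*u$ satisfies $|f(z)|\le C\langle z\rangle^{-\beta}$. The operator $U$ is bounded from $L^2$ to $V_X$. So the part of the integral with $|z|>r/16$ has norm at most $Cr^{d/2-\beta}=Cr^{-\gamma/2}$, and by (10) this remains true after multiplication by $\zeta_1$. For $|z|\le r/16$, the function $\zeta_1/W(\cdot-z)$ has $C^{\mu+1}$ norm at most $Ce^{-cr}$. By Lemma 9 and (10), $\zeta_1U(z,\cdot)$ is then exponentially small in $V_X$. This proves (13), and with it the bound on $D_{X\setminus X'}(u)$.

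Lemma 8(a) bounds both the supremum and the $L^2$ norm of $\phi$ on $B_{r-C}$. Choose $\eta\in C_c^\infty(B_1)$ with $\hat\eta=1+O(|\omega|^{\mu+1})$. Then

$$\|\phi-\eta*\phi\|_{H^\alpha}^2\le C\mathcal E^0(\phi),\qquad\|(1-\zeta)(\eta*\phi)\|_{H^{\mu+1}}\le C\|\phi\|_{L^2(B_{r-C})}.$$

Hence $\|(1-\zeta)\phi\|_{H^\alpha}\le C$, and so $\mathcal E_{X'}(\zeta\phi)\le C$.

The function $(1-\zeta)\phi$ vanishes on $X\setminus X'$. It therefore belongs to $V_X$, and $\Lambda((1-\zeta)\phi)=0$ by the reproducing property. The supports of $1-\zeta_1$ and $\zeta$ are separated, so

$$\Lambda(\phi)=-\mathcal E_{X'}(\zeta_1u,\zeta\phi)-\iint(1-\zeta_1(z))\,u(z)\,Q(z-y)\,\zeta(y)\phi(y)\,dz\,dy .$$

The first term is $O(r^{-\gamma/2})$ by (13). For $|y|\ge r/3$, (4) and Theorem 2(a) show that the integral over $z$ is $\ell\,Q(y)+O(r^{-1}|y|^{-\beta})$. □

The next lemma identifies the constant. It combines the Mellin diagonalization of the fractional Laplacian (cf. Yafaev, 1999) with a classical Hardy space extremal problem.

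**Lemma 11.** *The supremum of $(\int Q_0\phi)^2/\mathcal E^0(\phi)$ over nonzero $\phi\in C_c^\infty(\{|y|>1\})$ equals $\kappa$.*

**Proof.** Averaging over orthogonal transformations preserves the numerator and does not increase the denominator. So we may take $\phi(y)=|y|^\nu\Phi(\log|y|)$ with $\Phi\in C_c^\infty(0,\infty)$. Let $\tilde\Phi$ be the Laplace transform of $\Phi$, let $\Omega=2\pi^{d/2}/\Gamma(d/2)$, and write $Q_0(y)=c_\alpha|y|^{-\beta}$. Then $\int Q_0\phi=c_\alpha\Omega\,\tilde\Phi(p)$.

The Riesz formula

$$\int\hat\phi(\omega)|\omega|^{-z}d\omega=2^{d-z}\pi^{d/2}\,\frac{\Gamma((d-z)/2)}{\Gamma(z/2)}\int\phi(y)|y|^{z-d}dy$$

extends by analyticity to all $\mathrm{Re}\,z<d$. Take $z=-\nu+it$ and apply Plancherel's theorem in the variable $\log|\omega|$. This gives

$$\mathcal E^0(\phi)=\frac\Omega{2\pi}\int|H(it)\tilde\Phi(it)|^2dt,\qquad H(z)=2^\alpha\,\frac{\Gamma((z+p)/2)}{\Gamma((z-\nu)/2)}\prod_{0\le j<\nu/2}\frac{z+\nu-2j}{z-\nu+2j}.$$

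The product has modulus one on the imaginary axis, and it cancels the zeros of the gamma ratio in the open right half-plane. Thus $H$ is holomorphic near the closed half-plane and has no zeros in its interior. By Stirling's formula, $|H(z)|\asymp|z|^\alpha$ at infinity. Hence $H(z)(1+z)^{-\mu-1}$ is a bounded outer function.

The functions $(1+z)^{\mu+1}\tilde\Phi$ are dense in the Hardy space $H^2$ of the half-plane, because $(1-\partial)^{\mu+1}f=0$ has no nonzero solution in $L^2(0,\infty)$. Multiplication by a bounded outer function has dense range in $H^2$ (Beurling's theorem; Garnett, 1981, Chapter II). So the functions $H\tilde\Phi$ are dense as well. Allowing complex $\Phi$ here does not change the supremum.

Evaluation at $p$ has squared norm $1/(2p)$ on $H^2$. The supremum is therefore $c_\alpha^2\Omega/\{2pH(p)^2\}$. Substituting $p-\nu=d$ and $p+\nu=2\alpha$ gives $\kappa$. □

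**Proof of Theorem 4.** Let $X'=X\cap B_r$ and $\mathcal E_{X'}(\phi)\le1$. Lemma 10 and Lemma 8(b) give $I(\phi)\le Cr^{-\beta/2}$. Then (12) and Lemma 10 yield (6).

For the lower bound in (7), take $\phi_0$ as in Lemma 11 and put $\phi=\phi_0(\cdot/r)$. As in the proof of Theorem 2(d),

$$\Lambda(\phi)=-r^{-2\alpha}\Big\{\ell\int Q_0\phi_0+o(1)\Big\},\qquad\mathcal E_{X'}(\phi)=r^{d-2\alpha}\{\mathcal E^0(\phi_0)+o(1)\}.$$

Insert this in (12) and optimize over $\phi_0$.

For the upper bound, let $\mathcal E_{X'}(\phi)\le1$. Put $\psi(y)=r^{-\nu}\phi(ry)$ and $\zeta_0=1-\chi(3\,\cdot)$, and fix a small $\epsilon>0$. Then

$$\mathcal E^0(\psi)\le1,\qquad|\psi(y)|\le C\langle y\rangle^{\mu+\nu},\qquad\sup_{B_{1-\epsilon}}|\psi|\le Cr^{-\nu}.$$

Since $ar\to0$, Lemma 10 and dominated convergence give, uniformly in $\phi$,

$$r^{\beta/2}\Lambda(\phi)=-\ell\int\zeta_0Q_0\psi+o(1).$$

Convolve $\psi$ with a smooth probability density supported in $B_\epsilon$. This does not increase $\mathcal E^0$, and it changes the last integral by $O(\epsilon)$. The result tends to zero in $C^{\mu+1}(B_{1-2\epsilon})$. Multiply it by a smooth cutoff that vanishes on $B_{1-3\epsilon}$ and equals one outside $B_{1-2\epsilon}$. This changes both the integral and $\mathcal E^0$ by $o(1)$.

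The function so obtained is an $H^\alpha$ limit of test functions supported in $\{|y|>1-4\epsilon\}$, where $\zeta_0=1$. Lemma 11 and scaling therefore give

$$\Big|\int\zeta_0Q_0\psi\Big|\le\kappa^{1/2}(1-4\epsilon)^{-\beta/2}+O(\epsilon)+o(1).$$

Insert this in (12), recall that $\gamma>\beta$, and let $\epsilon\to0$. □

**Proof of Theorem 5.** (a) Let $r$ be large and $R_*=r^{\gamma/\beta}$. Note that $1<\gamma/\beta<2$. Consider the shells

$$2^jr/3\le|y|<2^{j+1}r/3,\qquad 0\le j\le J,$$

where $J$ is the least index whose outer radius is at least $R_*$. Let $\mathcal T_j$ be the cubes that meet the $j$th shell, taken from a grid of side $L_04^j$ aligned with the cells. Since $R_*=o(r^2)$, we have $4^j=o(2^jr)$ uniformly in $j\le J$. Hence all these cubes have bounded overlap and lie in $B_{3R_*}$, and $|\mathcal T_j|\le C(r/2^j)^d$.

Let $X'$ consist of $X\cap B_r$, together with $\lceil N\rceil$ sites from each of the $L_0^d$ subcubes of every such cube. Then $|X'|\le CMNr^d$.

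Suppose $\mathcal E_{X'}(\phi)\le1$. By Lemma 8(a) and the Cauchy–Schwarz inequality, the $j$th shell contributes at most

$$C(2^jr)^{-\beta}\,4^{j(d+\nu)}\,|\mathcal T_j|^{1/2}\le C\,2^{-jd/2}\,r^{-\gamma/2}$$

to $I(\phi)$. Within the outer radius, $|\phi|\le C4^{J\nu}\le CR_*^\nu$. By Lemma 8(b), the region beyond it contributes at most $CR_*^{-\beta/2}=Cr^{-\gamma/2}$. Thus $I(\phi)\le Cr^{-\gamma/2}$.

Lemma 10 and (12) now bound the excess variance by $Cr^{-\gamma}$. Choose $r=c(m/N)^{1/d}$, with $c$ small enough that $|X'|\le m$.

(b) Let $|X'|\le m$. Let $\delta\ge1$ be a constant to be chosen, and put $r=C_1\delta(m/N)^{1/d}$. Take $C_1$ so large that the shell $r\le|y|\le2r$ contains at least $c(r/\delta)^d\ge2m/N$ cubes of a grid of side $\delta$. At most $m/N$ of these cubes contain $N$ or more sites of $X'$.

In each of the other cubes place a copy of a fixed smooth bump with values in $[0,1]$, dilated by $\delta$. Let $g$ be the sum of these bumps. Then $g\in V_{X'}$, $g(0)=0$ and $\int g\ge cr^d$. As in the proof of Proposition 3, each cube contributes at most one to $D_{X'}(g)$. In the same way, Theorem 2(a) gives

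$$|D_{X'}(u,g)|\le C(r/\delta)^dr^{-\beta}=C\delta^{-d}r^{-2\alpha}.$$

Assume for the moment that $ar\le1$. By scaling and (4), a bump centered at $y$ has $|\mathcal L(\text{bump})(z)|\le C\delta^{-2\alpha}(1+|z-y|/\delta)^{-\beta}$. Summing gives $|\mathcal Lg|\le C\delta^{-2\alpha}$ everywhere. Consequently

$$\mathcal E_{X'}(g)\le Cr^d,\qquad\int_{|z|>r/2}|u\,\mathcal Lg|\le C\delta^{-2\alpha}r^{-2\alpha}.$$

On $B_{r/2}$ we have $\mathcal Lg(z)=\int Qg+O(|z|r^{-2\alpha-1})$. Since $\alpha$ is not an integer, (3) gives $|\int Qg|\ge cr^{-2\alpha}$. Combining these estimates in $\Lambda(g)=-\int u\,\mathcal Lg-D_{X'}(u,g)$ yields

$$|\Lambda(g)|\ge r^{-2\alpha}\{c\epsilon-C(\delta^{-d}+\delta^{-2\alpha}+r^{-1})\}.$$

As $r\ge\delta$, a large $\delta=\delta(\epsilon)$ makes the expression in braces at least $c\epsilon/2$. The assumed upper bound on $m$ then ensures $ar\le1$. Therefore

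$$\Lambda(g)^2/\mathcal E_{X'}(g)\ge c\,r^{-\gamma}, \tag{14}$$

and (12) completes the proof. □

**Proof of Corollary 6.** The kernel $k_{X_0}-k_X$ is nonnegative definite. Since $X_0$ contains $X\cap B(x,R(x))$, its diagonal is at most $CR(x)^{-\beta}$ by (6). The Cauchy–Schwarz inequality gives the first claim. For the weights, apply the same argument with $s_i$ deleted and use (1).

The added error $CR(x)^{-\beta}$ is negligible in (7) when $r/R(x)\to0$. Under the condition on $m$, it is at most half the lower bound in Theorem 5(b). The same condition places the neighborhood constructed for Theorem 5(a) inside $\mathcal D$. □

**Proof of Corollary 7.** Complete the design $X_0$ to $X$ by adding the centers of all cells outside the unit cube. Rescale to $h=1$, so that the cube has side $t\asymp n^{1/d}$. The Frobenius norm in the statement is unchanged if $\Theta$ is rescaled with $\Sigma$. Interpolation by disjoint bumps shows that $\Sigma\succeq cI$ and $\sigma_i^2\ge c$. By Theorem 2(a), $|A_i|\le C$.

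Let $\phi\ge0$ be a fixed bump dilated by $t$ and supported in the middle half of the cube. Integrating (8) over $x$ gives

$$\sum_iA_i\phi(s_i)=\int\phi-\int\ell\,\mathcal L\phi=\int\phi+O(t^{d-2\alpha}).$$

So at least $cn$ sites in the middle half have $A_i\ge c$, and hence $\ell_{-i}(s_i)=\sigma_i^2A_i\ge c'$. For at least half of these sites, the $i$th column of $\Theta$ has at most $Cm$ nonzero entries.

Fix such a site. Let $\mathcal S$ be the span of $Y(s_i)$ and of the observations indexed by those entries. Apply the construction leading to (14) to the $2$-dense design $X\setminus\{s_i\}$ at the point $s_i$, with $X'$ the other sites indexed by those entries. The resulting $g$ vanishes on $X'$ and at $s_i$.

The random variable $\xi$ with $\mathrm{Cov}(\xi,Z(\cdot))=g$ is thus orthogonal to $\mathcal S$. It has variance $\mathcal E(g)$, and its covariance with the predictor of $Z(s_i)$ from $X\setminus\{s_i\}$ is $\Lambda(g)$. By (14), that predictor lies at squared distance at least $cm^{-\gamma/d}$ from $\mathcal S$.

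Let $\hat Y_i$ be the predictor from $X_0\setminus\{s_i\}$. By (6), the two predictors differ in mean square by at most $Cn^{-\beta/d}$. This is $o(m^{-\gamma/d})$, because $m\le\sqrt n$ and $\gamma<2\beta$. So $\hat Y_i$ obeys the same lower bound.

Let $\mathbf Y$ be the data vector on $X_0$. Then $e_i'\Theta\mathbf Y\in\mathcal S$, while $e_i'\Sigma^{-1}\mathbf Y$ equals $Y(s_i)-\hat Y_i$ divided by its variance, which is at most $C$. Hence

$$|\Sigma^{1/2}(\Theta-\Sigma^{-1})e_i|^2\ge cm^{-\gamma/d}.$$

Finally, $\Sigma\succeq cI$ gives

$$\|\Sigma^{1/2}\Theta\Sigma^{1/2}-I\|_F^2\ge c\sum_i|\Sigma^{1/2}(\Theta-\Sigma^{-1})e_i|^2\ge c\,n\,m^{-\gamma/d}.\qquad\square$$
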